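# Near-Optimal Collaborative Regret in Finite Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** In weighted collaborative bandits, each agent samples its own arms but is rewarded according to a known mixture of the means of all agents. The regret lower bound is a design problem in which the unknown gaps set both the required precision and the price of each sample. Existing guarantees either lose the inverse of the smallest gap, or hold only after a horizon doubly exponential in that inverse. We show that every weight matrix admits a fixed schedule of agent-specific precisions along which pessimistic prices cost only a constant factor. This yields one algorithm that identifies all best arms and matches both the sample complexity and the regret lower bounds. It does so up to logarithmic factors at every confidence level, and up to absolute constants as the error probability vanishes. We also derive a cumulative regret bound valid at every horizon. Sharing the weights across arms is essential: otherwise, the optimal loss is the square root of the ratio of the extreme gaps.

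## 1 Introduction

Collaborative bandit learning lets several agents pool their exploration. Réda, Vakili and Kaufmann (2022) introduced a weighted model for it, which extends the personalized federated bandits of Shi et al. (2021). There are $M$ agents and $K\ge2$ arms. A pull of arm $k$ by agent $m$ returns an independent $1$-sub-Gaussian reward with mean $\mu_{k,m}$. Given a known nonnegative matrix $W=(w_{n,m})$ whose columns sum to one, the value of arm $k$ to agent $m$ is the *mixed mean*

$$\mu'_{k,m}=\sum_{n=1}^M w_{n,m}\,\mu_{k,n}.$$

Its maximizer over $k$, assumed unique, is denoted by $k_m^\star$.

A motivating application is a multi-centre clinical trial, where two costs matter: the number of patients enrolled, and the regret from giving them inferior treatments. Réda et al. prove a lower bound for each, with complexity terms $T^\star$ and $C^\star$, and nearly match the first by phased elimination. For the second, they point out that their approach loses a factor $1/\Delta'_{\min}$, the inverse of the smallest gap, and they leave this problem open.

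The difficulty is circular. An agent needs samples from other agents, and should lean on those for whom the arm is nearly optimal. Finding out who they are requires further samples, whose prices are unknown too. We ask whether this circularity has a real cost.

**Related work.** The closest result is due to Shidani and Vakili (2024). They obtain regret $O\big(C^\star\log T+(\Delta'_{\max})^2(\log\log T)^4/\Delta'_{\min}\big)$ for $T\ge T_0$, with about two expected communication rounds. They learn the prices by uniform exploration, and their proof requires $\log\log T_0\ge 2/\Delta'_{\min}$. Generic methods for structured bandits are also asymptotic (Combes et al., 2017), or have lower-order terms governed by other complexity measures (Wagenmaker and Foster, 2023). The regret of single-agent identification is studied by Degenne et al. (2019) and Yang et al. (2024).

We borrow three ideas. The first is phased elimination guided by experimental design (Auer and Ortner, 2010; Fiez et al., 2019). The second is pricing samples by upper bounds on the gaps, which Wagenmaker et al. (2021) do with one common precision. The third is learning at moderate confidence before verifying (Karnin, 2016; Chen et al., 2017).

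**Contributions.**

- For every $W$, we construct a schedule of agent-specific precisions along which pessimistic pricing loses only a constant factor, on all instances at once (Theorem 2).
- We deduce an identification algorithm whose expected regret is of order $C^\star(\log(1/\delta)+\Lambda^2)$, where $\Lambda$ is of order $\log(KM/\Delta'_{\min})$, plus the cost of pulling each arm $\Lambda$ times. Its exploration cost obeys the same bound with $T^\star$ (Theorem 3).
- When agents cannot stay idle, we bound the cumulative regret at every horizon (Theorem 4). The bound involves an explicit imbalance of the agents' sampling rates, which cannot be dropped.
- If the weights may depend on the arm, the price of unknown gaps is $\sqrt{\Delta'_{\max}/\Delta'_{\min}}$ up to logarithmic factors, and no algorithm avoids it (Theorem 5).

**Notation.** Let $\Delta_{k,m}=\mu'_{k_m^\star,m}-\mu'_{k,m}$ and $D=\sum_{k,m}\Delta_{k,m}$. Put $\Delta'_{k,m}=\Delta_{k,m}$ for $k\neq k^\star_m$, and $\Delta'_{k_m^\star,m}=\min_{k\ne k_m^\star}\Delta_{k,m}$. The extreme entries of $\Delta'$ are $\Delta'_{\min}$ and $\Delta'_{\max}$, and $\Delta'_k=(\Delta'_{k,m})_m$. For an allocation $t\in[0,\infty)^M$ of one arm, the standard error for agent $m$ is

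$$s_m(t)=\Big(\sum_n w_{n,m}^2/t_n\Big)^{1/2},\qquad\text{with } 0/0=0 .$$

By Cauchy–Schwarz,

$$s_m(t)^2\sum_n t_n\ge1. \tag{1}$$

Inequalities and maxima ($\vee$) of vectors are entrywise. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide absolute constants.

## 2 Collaborative Identification with Small Regret

We use the identification protocol of Réda et al. At each time, every agent pulls an arm or stays idle. In a communication round, agents exchange arbitrary messages with a server. The server eventually stops and outputs $(\hat k_m)_m$.

An algorithm is *$\delta$-correct* if, for every $\mu\in\mathbb R^{K\times M}$, it outputs a suboptimal arm with probability at most $\delta$, and it stops almost surely whenever the best arms are unique. If $N_{k,m}$ is the total number of pulls of arm $k$ by agent $m$, the two costs are

$$\mathrm{Exp}=\sum_{k,m}N_{k,m},\qquad \mathrm{Reg}=\sum_{k,m}\Delta_{k,m}N_{k,m}.$$

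As in the original paper, lower bounds concern unit-variance Gaussian rewards, and upper bounds on costs assume $\mu\in[0,1]^{K\times M}$.

## 3 Lower Bound

The complexity terms of Réda et al. are

$$T^\star=\min\Big\{\sum_{k,n}t_{k,n}\ :\ s_m(t_k)^2+s_m(t_{k_m^\star})^2\le\tfrac12(\Delta'_{k,m})^2\ \text{ for all } m,\ k\ne k_m^\star\Big\},$$

$$C^\star=\min\Big\{\sum_{k,n}\Delta_{k,n}t_{k,n}\ :\ \sum_{n:\,k_n^\star\ne k}\frac{w_{n,m}^2}{t_{k,n}}\le\tfrac12(\Delta'_{k,m})^2\ \text{ for all } k,m\Big\}.$$

When $W$ has a positive diagonal, their Theorem 1 gives $\mathbb E[\mathrm{Exp}]\ge T^\star\log(1/(2.4\delta))$. Their asymptotic regret bound has the following fixed-confidence counterpart, proved by the same method in Appendix A.1.

**Theorem 1.** *For $\delta\le1/4$, every $\delta$-correct algorithm satisfies $\mathbb E[\mathrm{Reg}]\ge C^\star\log(1/(2.4\delta))$. If $W$ has a positive diagonal, it also satisfies $\mathbb E[\mathrm{Reg}]\ge D/2$.*

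**From lower bounds to algorithms.** Both programs can be relaxed into separate problems for each arm.

**Definition 1.** For $u\in(0,\infty)^M$, let

$$\mathcal C(u)=\min_{t:\,s(t)\le u}\ \sum_n u_nt_n,\qquad \mathcal T(u)=\min_{t:\,s(t)\le u}\ \sum_n t_n,$$

and let $a(u)$ and $b(u)$ be respective minimizers.

Lemmas 1 and 5 of Réda et al. give

$$2\sum_k\mathcal T(\Delta'_k)\le T^\star,\qquad \widetilde C:=2\sum_k\mathcal C(\Delta'_k)\le4C^\star. \tag{2}$$

Multiplying an allocation by four halves its standard errors. Hence

$$u\ge v/2\ \Rightarrow\ \mathcal T(u)\le4\mathcal T(v),\qquad v/2\le u\le4v\ \Rightarrow\ \mathcal C(u)\le16\,\mathcal C(v). \tag{3}$$

An algorithm that has reached precision $\varepsilon$ knows only $\Delta'_k\vee\varepsilon$, up to constants. This is harmless for $\mathcal T$, which is nonincreasing. The function $\mathcal C$, however, is not monotone.

For example, take one source, $L$ helpers and $L$ leaves. Each leaf puts all its weight on its own helper, and the other agents put all theirs on the source. Give the leaves gap $\varepsilon$ and the others gap $\eta=\varepsilon/\sqrt L$. Then

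$$\mathcal C(\Delta'_k)=\frac1\eta+\frac{L\eta}{\varepsilon^2}=\frac{2\sqrt L}{\varepsilon},\qquad \mathcal C(\Delta'_k\vee\varepsilon)=\frac{L+1}{\varepsilon}.$$

The ratio exceeds $\varepsilon/(2\eta)$, which is the loss identified by Réda et al. Here the remedy is to resolve the helpers before the leaves. A general $W$ has cycles, so no such order exists. We replace the order by relative speeds.

**Definition 2.** The *imbalance* of a vector of rates $p\in(0,\infty)^M$ is

$$\gamma(p)=\max_n\ \frac1{p_n^2\,s_n(p)}\sum_m\frac{p_m\,w_{n,m}^2}{s_m(p)} .$$

**Theorem 2.**

*(i) Let $h=s(p)$ and $\gamma=\gamma(p)$. Then $\gamma\ge1$, and for all $v\in(0,\infty)^M$ and $c>0$,*

$$\sum_m\frac{p_mh_m^2}{v_m}\le\gamma^2\,\mathcal C(v), \tag{4}$$

$$\mathcal C(v\vee ch)\le2(1+\gamma^2)\,\mathcal C(v). \tag{5}$$

*(ii) Every $W$ admits positive integer rates $p$ with $\gamma(p)\le8$ and $\sum_n p_n\le2M^2$.*

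*Proof.* (i) The matrix $Q_{m,n}=w_{n,m}^2/(p_nh_m^2)$ has rows summing to one, and the definition of $\gamma$ reads

$$\sum_m p_mh_m\,Q_{m,n}\le\gamma\,p_nh_n\quad\text{for all }n. \tag{6}$$

Summing over $n$ gives $\gamma\ge1$.

Let $t=a(v)$. Then $\sum_nQ_{m,n}\,p_n/t_n=s_m(t)^2/h_m^2\le v_m^2/h_m^2$. Jensen's inequality for $x\mapsto x^{-1/2}$ gives

$$h_m/v_m\le\sum_nQ_{m,n}\sqrt{t_n/p_n}.$$

Let $S$ be the left side of (4). Multiply the last inequality by $p_mh_m$, sum over $m$, and apply (6) and Cauchy–Schwarz:

$$S\le\gamma\sum_nh_n\sqrt{p_nt_n}=\gamma\sum_n\sqrt{\frac{p_nh_n^2}{v_n}}\,\sqrt{v_nt_n}\le\gamma\sqrt{S\,\mathcal C(v)} .$$

This proves (4).

Next, let $A=\{n:v_n<ch_n\}$. Set $t'_n=2p_n/c^2$ on $A$ and $t'_n=2t_n$ elsewhere. Then $s_m(t')^2\le(c^2h_m^2+v_m^2)/2$, so $t'$ is feasible for $v\vee ch$. Its cost is

$$2\sum_{n\in A}\frac{p_nh_n^2}{ch_n}+2\sum_{n\notin A}v_nt_n\le2S+2\,\mathcal C(v),$$

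which proves (5).

(ii) Minimize $F(t)=\sum_mt_m\,s_m(t)$ over $[1,\infty)^M$. By (1), $F(t)\ge(\sum_nt_n)^{1/2}$, while $F(\mathbf 1)\le M$. So a minimizer $t$ exists, and $\sum_nt_n\le M^2$. Each coordinate may be increased without leaving the domain, so

$$0\le\partial_nF(t)=s_n(t)-\frac1{2t_n^2}\sum_m\frac{t_m\,w_{n,m}^2}{s_m(t)}.$$

Thus $\gamma(t)\le2$. For $p=\lceil t\rceil$ we have $t\le p\le2t$ and $s(p)\ge s(t)/\sqrt2$, whence $\gamma(p)\le4\gamma(t)\le8$. ∎

Condition (6) has a simple reading. Each agent spreads a budget $p_mh_m$ over its helpers, in proportion to their shares of its variance. No helper then receives more than $\gamma$ times its own budget. A helper whose samples are unexpectedly cheap has a small gap of its own, and the lower bound already pays for resolving it.

**Computing the rates.** The function $F$ is convex in $\log t$ and involves no data. We call the rates of Theorem 2(ii) *balanced*.

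## 4 A Near-Optimal Algorithm for Both Costs

Our algorithm, Weighted Collaborative Staggered Elimination (W-CSE), gives agent $m$ a precision proportional to $h_m$. It maintains proxy gaps $u_{k,m}$, which freeze once an arm is eliminated or is the last one left.

It samples according to the entrywise *minimum* of three feasible allocations. This at most triples each variance, and inherits the cost bounds of all three.

**Algorithm 1 (W-CSE).** The inputs are $\delta$ and positive integer rates $p$. Set $h=s(p)$, $P=\sum_np_n$, $c_r=P2^{-r}$ and $\lambda_0=\lceil\log_2(2KP)\rceil$.

In a call to $\mathrm{Sample}(t,x)$, agent $n$ pulls each arm $k$ exactly $\lceil1536\,x\,t_{k,n}\rceil$ times. It sends the means of these new samples, from which the server forms the mixed estimates $\hat\mu'$.

Run *stages* $\lambda=\lambda_0,2\lambda_0,4\lambda_0,\dots$. Each stage resets $B_m=[K]$ for all $m$, and runs the following *phases* $r=0,\dots,\lambda-1$.

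1. For each $m$ with $|B_m|>1$ and each $k\in B_m$, set $u_{k,m}=c_rh_m$.
2. For all $k,n$, set $t_{k,n}=\min\{a_n(u_k),\ b_n(u_k),\ p_n/c_r^2\}$.
3. Call $\mathrm{Sample}(t,10\lambda)$.
4. Remove from $B_m$ every $k$ with $\hat\mu'_{k,m}<\max_{j\in B_m}\hat\mu'_{j,m}-c_rh_m/2$.
5. If every $B_m$ is a singleton $\{\hat k_m\}$, perform the *check*: call $\mathrm{Sample}(t,10\lambda+\log(1/\delta))$, and output $\hat k$ if
$$\hat\mu'_{\hat k_m,m}-u_{\hat k_m,m}/16>\hat\mu'_{k,m}+u_{k,m}/16\quad\text{for all }m\text{ and }k\ne\hat k_m .$$
If the check fails, go to the next stage.

Note that $1/P\le h_m\le1$, by (1) and $p\ge\mathbf 1$.

**Lemma 1.** *Conditionally on the past, each estimate returned by $\mathrm{Sample}(t,x)$ satisfies $|\hat\mu'_{k,m}-\mu'_{k,m}|\le u_{k,m}/16$ with probability at least $1-2e^{-x}$.*

*Proof.* We have $1/t_{k,n}\le1/a_n(u_k)+1/b_n(u_k)+c_r^2/p_n$ and $c_rh_m\le u_{k,m}$. Therefore $s_m(t_k)^2\le3u_{k,m}^2$. The samples are fresh, so the error is sub-Gaussian with variance proxy at most $u_{k,m}^2/(512x)$. ∎

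Call a stage *accurate* if all its estimates obey this bound.

**Lemma 2.** *In an accurate stage, no $k_m^\star$ is eliminated, and:*

*(a) in phase $r$, $\ \tfrac12(\Delta'_k\vee c_rh)\le u_k\le4(\Delta'_k\vee c_rh)$ for all $k$;*

*(b) if the check is reached, then $\Delta'/2\le u<4\Delta'$ and the check succeeds;*

*(c) the check is reached if $\lambda\ge\log_2(P/\Delta'_{\min})+2$.*

From now on, let $\Lambda=\log(2KP/\Delta'_{\min})$.

**Theorem 3.** *W-CSE is $\delta$-correct. For every $W$, every $\mu\in[0,1]^{K\times M}$ and every $\delta\in(0,1]$, it uses $O(\Lambda)$ communication rounds in expectation, and*

$$\mathbb E[\mathrm{Reg}]\lesssim C^\star\Big(\log\frac1\delta+\gamma(p)^2\Lambda^2\Big)+\Lambda D,$$

$$\mathbb E[\mathrm{Exp}]\lesssim T^\star\Big(\log\frac1\delta+\Lambda^2\Big)+\Lambda KM .$$

*With balanced rates, $\gamma(p)\le8$ and $\Lambda\lesssim\log(KM/\Delta'_{\min})$.*

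**Proof sketch.** By Lemma 2, a phase prices arm $k$ at $\Delta'_k\vee c_rh$, up to constants. By (5), the resulting design costs at most a constant times $\gamma(p)^2$ the optimal one. Inaccurate stages are too rare to matter. Appendix B gives the full proof, including that of Lemma 2.

**Discussion.** With balanced rates and a positive diagonal, the regret is within a factor $O(\Lambda^2)$ of the bound of Theorem 1, on every instance and for every $\delta\le1/4$. No other power of $1/\Delta'_{\min}$ or $M$ appears. Once $\log(1/\delta)\ge\Lambda^2$, the leading terms of both costs are optimal up to absolute constants, so there is essentially no trade-off between them.

**On the communication cost.** Staggering adds an order $\log(KM)$ of rounds to the $\log(1/\Delta'_{\min})$ used by Réda et al. Our guarantees hold in expectation, whereas theirs hold with high probability.

## 5 Regret Upper Bound

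We now forbid idling. In each of $T$ rounds, agent $n$ must make $p_n$ pulls, and $\mathcal R(T)$ is the expected sum of the gaps of all pulls. The regret protocol of Réda et al. is the case $p=\mathbf 1$. Their Theorem 3 shows that uniformly efficient algorithms then satisfy $\liminf_T\mathcal R(T)/\log T\ge C^\star$.

Run W-CSE with $\delta=1/(PT)$, and let a call to $\mathrm{Sample}(t,x)$ in phase $r$ last $K\lceil1536x/c_r^2\rceil$ rounds. This suffices, because $t_{k,n}\le p_n/c_r^2$. Agent $n$ spends its spare pulls on any arm of $B_n$, and plays $\hat k_n$ after the algorithm stops.

**Theorem 4.** *For all $W$, all integer rates $p$, all $\mu\in[0,1]^{K\times M}$ and all $T\ge1$,*

$$\mathcal R(T)\lesssim C^\star\Big(\log T+\gamma(p)^2\,\Lambda\,(K+\Lambda)\Big)+KP\Lambda .$$

The proof is in Appendix B.3. With $p=\mathbf 1$, this gives the leading term of Shidani and Vakili (2024) for every $W$, with no condition on $T$.

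If $W$ is symmetric and its columns have equal Euclidean norms, or is block diagonal with such blocks, then $\gamma(\mathbf 1)=1$. This covers the personalized model of Shi et al. and the cluster model of Réda et al. For any other $W$, the imbalance becomes at most $8$ if the enrolment rates of the centres can be chosen in advance.

When equal rates are imposed, a polynomial loss can be unavoidable (Appendix A.2).

**Proposition 1.** *Let $K=2$, $M\ge2$, $p=\mathbf 1$ and $w_{1,m}=1$ for all $m$, so that $\gamma(p)=M$. For every algorithm, there is an instance with $\Delta'_{\min}=1/M$ and $C^\star=2M$ on which $\mathcal R(M^2)\ge M^2/4$.*

## 6 Arm-Dependent Weights

An agent compares all its active arms at one precision, so a single vector $h$ must serve every arm. This is where we used that $W$ does not depend on $k$.

Suppose now that $\mu'_{k,m}=\sum_nw^{(k)}_{n,m}\mu_{k,n}$. Define $s$, $\mathcal C$ and $\mathcal T$ separately for each arm, and $\widetilde C$ as in (2).

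**Theorem 5.** *Let $\rho=\sqrt{\Delta'_{\max}/\Delta'_{\min}}$.*

*(i) For any arm-dependent weights, W-CSE with $p=h=\mathbf 1$ is $\delta$-correct and satisfies*

$$\mathbb E[\mathrm{Reg}]\lesssim\widetilde C\Big(\log\frac1\delta+\rho\,\Lambda^2\Big)+\Lambda D .$$

*(ii) For $K=3$ and arbitrarily large $M$, there are weights with the following property. Every $\delta$-correct algorithm with $\delta\le1/10$ has an instance $\mu\in[0,1]^{3\times M}$, with $\rho\asymp M^{1/5}$ and $\Delta'_{\min}\asymp M^{-4/5}$, on which*

$$\mathbb E[\mathrm{Reg}]\gtrsim\rho\,(\widetilde C+D).$$

The proofs are in Appendices B.4 and A.3. In the hard instance, the agents form two sides. Each side can learn its prices cheaply only if it already knows those of the other side.

## 7 Conclusion

In the weighted collaborative model, the gaps in the objective of the regret lower bound cost only logarithmic factors in identification. It suffices to resolve the agents at speeds computed from $W$. With arm-dependent weights, or with equal rates and no idling, a polynomial loss can be unavoidable. We leave open the optimal power of $\Lambda$ in Theorem 3, and the optimal dependence on $K$ and $\gamma(p)$ in Theorem 4.

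## Appendix A. Proof of the Lower Bounds

### A.1 Proof of Theorem 1

We may assume that $\mathbb E[\mathrm{Reg}]<\infty$, so that $\tau_{k,n}=\mathbb E[N_{k,n}]$ is finite for $k\ne k_n^\star$. Write $\ell=\log(1/(2.4\delta))$.

Fix $k$ and $m$. Take any $d$ supported on $\{n:k_n^\star\ne k\}$ with $\sum_nw_{n,m}d_n>\Delta'_{k,m}$. Add $d$ to $\mu_k$ if $k\ne k_m^\star$, and subtract it otherwise. In the new instance, $k_m^\star$ is suboptimal for agent $m$.

The expected log-likelihood ratio is at least the binary relative entropy of the probabilities of any event determined at the stopping time (Kaufmann et al., 2016, Lemma 1). For the event that the algorithm outputs $k_m^\star$, this gives

$$\tfrac12\sum_n\tau_{k,n}d_n^2\ge\mathrm{kl}(1-\delta,\delta)\ge\ell .$$

Taking the infimum over $d$ yields $\sum_{n:k_n^\star\ne k}w_{n,m}^2/\tau_{k,n}\le(\Delta'_{k,m})^2/(2\ell)$. If no such $d$ exists, the left side is zero. So $\tau/\ell$ is feasible for $C^\star$, which proves the first claim.

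If $w_{n,n}>0$ and $k\ne k_n^\star$, raising $\mu_{k,n}$ enough makes $k_n^\star$ suboptimal. The two laws agree on $\{N_{k,n}=0\}$, so this event has probability at most $2\delta\le1/2$. Summing over $k$ and $n$ proves the second claim. ∎

### A.2 Proof of Proposition 1

Give agent 1 the means $(\frac12+\frac1M,\frac12)$ or $(\frac12,\frac12+\frac1M)$, and let all other local means be $\frac12$. In both cases every agent has gap $1/M$, and $C^\star=2M$.

Over $M^2$ rounds, the Kullback–Leibler divergence between the two laws is $1/2$, so their total variation distance is at most $1/2$. On average over the two instances, each of the $M^3$ pulls is therefore suboptimal with probability at least $1/4$. Each such pull costs $1/M$. ∎

### A.3 Proof of Theorem 5(ii)

**The weights.** Let $L$ be a multiple of $100$, and put $\varepsilon=10^{-3}L^{-2}$ and $\eta=\varepsilon/L^2$. The arms are $0,1,2$. The agents are a source and all tuples $(g,z,i,j)$, with *copy* $g\in[L^3]$, *side* $z\in\{1,2\}$, *type* $i\in[L]$ and $j\in[L]$. Thus $M=2L^5+1$. Write $\bar z=3-z$.

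*Block* $(g,z,i)$ is the vector whose $j$-th entry is the local mean of arm $z$ at agent $(g,\bar z,j,i)$. It involves one agent of each type on the opposite side. For agent $(g,z,i,j)$, the mixed mean of arm $z$ is the average of block $(g,z,i)$. Every other pair of an arm and an agent puts all its weight on the source.

**The instances.** The source has means $(\frac12+\eta,\frac12,\frac12)$. For each $(g,z)$, mark one type uniformly at random, together with its block. Each block equals

$$\theta\mathbf 1+(\xi-\bar\xi\,\mathbf 1)/L,$$

where $\xi\sim\mathcal N(0,I_L)$ has average $\bar\xi$. Here $\theta=\frac12+\varepsilon$ for marked blocks and $\theta=\frac12-\varepsilon$ for the others. All these draws are independent, and the remaining local means are $\frac12$. A union bound shows that $\mu\in[0,1]^{3\times M}$ with probability at least $0.99$.

Marked agents on side $z$ have best arm $z$, and all others have best arm $0$. So sampling entry $j$ of a block costs $\varepsilon$ if $j$ is the marked type on the opposite side, and $\eta$ otherwise. Also $\Delta'_{\min}=\eta$ and $\Delta'_{\max}=\varepsilon+\eta$, so $\rho\asymp L$.

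To bound $\widetilde C$, allocate $1/\eta^2$ to each arm of the source. In each block, allocate $8/(L^2\varepsilon^2)$ to the expensive entry and $8/(L\varepsilon^2)$ to the others. The block average then has standard error at most $\varepsilon/2\le\varepsilon-\eta$, at cost at most $16/(L^2\varepsilon)$. There are $2L^4$ blocks, so $\widetilde C\le70L^2/\varepsilon$. Moreover $D\le4M\varepsilon\le L^2/\varepsilon$.

It remains to find an instance with regret $\gtrsim L^3/\varepsilon$. As in Auer et al. (2002), we compare with a model in which nothing is marked.

**Open blocks reveal little.** Order simultaneous pulls in a fixed way. Call an entry *heavy* once it has been sampled $L^3$ times. Call a block *closed* once $L/2$ of its entries are heavy, and *open* before that.

Fix a copy $g$. Let $\mathbb Q_\iota$ be the law of the interaction given that the marked types of this copy are $\iota=(i_1,i_2)$. Let $\mathbb Q_0$ be the law when this copy has no mark. Both laws average over all the other randomness.

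Consider one block. Given the past, its next observation is Gaussian, with a variance that does not depend on $\theta$ and a mean that is affine in $\theta$. Let $J$ be the sum, over its observations, of the squared slope of this mean divided by the variance. Then $-J$ is the second derivative in $\theta$ of the block's log-likelihood.

The block is distributed as $\mathcal N(0,L^{-2}I_L)$ conditioned on having average $\theta$. By Bayes' formula, its likelihood is proportional to the ratio of the posterior to the prior density of the average, in the unconditioned model. If entry $j$ has been sampled $N_j$ times, that posterior has variance

$$V=L^{-2}\sum_j(N_j+L^2)^{-1},$$

so $J\le1/V$. Up to and including the closing pull, at least $L/2$ entries have $N_j<L^3$. Hence $J\le4L^4$.

Stop the interaction when either block indexed by $\iota$ closes. By the chain rule, the divergence between the stopped laws $\mathbb Q_0$ and $\mathbb Q_\iota$ is at most

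$$2\cdot\tfrac12(2\varepsilon)^2\cdot4L^4=1.6\cdot10^{-5}.$$

By Pinsker's inequality, their total variation distance is below $0.01$.

**Many blocks must be closed.** The algorithm outputs arm $0$ for the whole copy with probability at least $0.9$ under $\mathbb Q_0$, and at most $0.1$ under $\mathbb Q_\iota$. So for every $\iota$, one of its two blocks closes with $\mathbb Q_0$-probability at least $0.79$.

Let $\tau$ be the time at which $L/50$ blocks of the copy have closed. A uniform $\iota$ meets a given set of at most $L/50$ blocks with probability at most $0.02$. Therefore $\mathbb Q_0(\tau<\infty)\ge0.77$.

**Closing blocks is expensive.** At time $\tau$, some side $z$ has $n\ge L/100$ closed blocks. At least half of their $nL$ entries are heavy. So at least $L/4$ indices $j$ are heavy in at least $n/4$ of these blocks. For each such $j$, the agents of type $j$ on side $\bar z$ have pulled arm $z$ at least $L^4/400$ times in total.

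Let $G_\iota$ be the event that:

- $\tau<\infty$, and both blocks indexed by $\iota$ are open at time $\tau$;
- for some $z$, the agents of type $i_{\bar z}$ on side $\bar z$ have pulled arm $z$ at least $L^4/400$ times by time $\tau$.

On average over $\iota$, $\mathbb Q_0(G_\iota)\ge0.77\,(0.25-0.02)>0.17$. This event is determined by the stopped interaction, so on average $\mathbb Q_\iota(G_\iota)\ge0.16$. Under the marks $\iota$, it forces a regret of at least $\varepsilon L^4/400\asymp1/\varepsilon$ within copy $g$.

Discarding the instances outside $[0,1]^{3\times M}$ leaves probability at least $0.15$. Summing over the $L^3$ copies shows that some remaining instance has expected regret $\gtrsim L^3/\varepsilon$. ∎

## Appendix B. Proof of the Upper Bounds

### B.1 Proof of Lemma 2

Consider phase $r$ and an agent with $|B_m|>1$, and let $e=c_rh_m$. Differences between arms of $B_m$ are estimated within $e/8$. An eliminated arm thus has $\Delta_{k,m}>3e/8$, so $k_m^\star$ is kept. Comparing with $k_m^\star$, every kept arm has $\Delta_{k,m}\le5e/8<e$. Since $e\le P2^{-r}$, this proves (c).

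For the lower bounds on $u$, we always have $u_{k,m}\ge c_rh_m$. In phase $0$, $u_{k,m}=Ph_m\ge1\ge\Delta'_{k,m}$. If $u_{k,m}$ is set in a phase $r\ge1$, then every arm of $B_m$ survived phase $r-1$, and at least one of them is suboptimal. So $\Delta'_{k,m}\le c_{r-1}h_m=2u_{k,m}$.

For the upper bounds, a proxy that is not frozen equals $c_rh_m$. The frozen proxy of an eliminated arm is less than $4\Delta'_{k,m}$. The proxy of a sole survivor is at most that of each rival, hence less than $4\Delta'_{k_m^\star,m}$. This proves (a) and the inequalities in (b).

Finally, in the check, the left side exceeds the right side by at least $\Delta_{k,m}-(u_{k_m^\star,m}+u_{k,m})/8>0$. ∎

The assumption $\mu\in[0,1]^{K\times M}$ was used only to prove $u\ge\Delta'/2$.

### B.2 Proof of Theorem 3

**Correctness.** Since $2KM\le2^\lambda$, Lemma 1 shows that, given the past, stage $\lambda$ is inaccurate with probability at most $2(\lambda+1)KMe^{-10\lambda}\le e^{-8\lambda}$.

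A wrong output requires an inaccurate estimate in a check. This has probability at most $\sum_\lambda2KM\delta e^{-10\lambda}\le\delta$.

Let $\lambda_*$ be the first stage that satisfies the condition of Lemma 2(c). From that stage on, every accurate stage ends the algorithm, so it stops almost surely. For $\mu\in[0,1]^{K\times M}$ we have $\lambda_*\lesssim\Lambda$.

**Accurate stages.** Write $\gamma=\gamma(p)$. By Lemma 2(a), (3) and (5), in every phase

$$\sum_n\Delta_{k,n}t_{k,n}\le2\,\mathcal C(u_k)\le32\,\mathcal C(\Delta'_k\vee c_rh)\le64(1+\gamma^2)\,\mathcal C(\Delta'_k). \tag{7}$$

Likewise, $\sum_nt_{k,n}\le\mathcal T(u_k)\le4\mathcal T(\Delta'_k)$. Rounding adds at most $D$ to the regret of a call and $KM$ to its number of pulls. By (2), the phases of stage $\lambda$ therefore have total regret $\lesssim\gamma^2\lambda^2C^\star+\lambda D$, and use $\lesssim\lambda^2T^\star+\lambda KM$ pulls. The stages double, so their sums over $\lambda\le\lambda_*$ are within the claimed bounds.

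By Lemma 2(b), at most one accurate stage contains a check. In that check, (3) gives $\mathcal C(u_k)\le16\,\mathcal C(\Delta'_k)$. For $\lambda\le\lambda_*$, it thus has regret $\lesssim(\Lambda+\log\frac1\delta)C^\star+D$, and uses $\lesssim(\Lambda+\log\frac1\delta)T^\star+KM$ pulls.

**The remaining stages.** A stage makes at most $\lambda+1$ calls, each with at most $KP\lceil1536x/c_r^2\rceil$ pulls. Since $c_r^{-2}\le4^\lambda$ and $KP\le2^\lambda$, its number of pulls is always

$$\lesssim32^\lambda\Big(1+\log\frac1\delta\Big). \tag{8}$$

This also bounds its regret.

A stage $\lambda\le\lambda_*$ is inaccurate with probability at most $e^{-8\lambda}$. A stage $\lambda>\lambda_*$ is reached only if stage $\lambda/2$ was inaccurate, which has probability at most $e^{-4\lambda}$. Since $32<e^4$, all these stages contribute $O(1+\log\frac1\delta)$ to each expected cost.

This contribution is absorbed in the claimed bounds. Indeed, (1) gives $\mathcal T(v)\ge(\min v)^{-2}$ and $\mathcal C(v)\ge(\min v)^{-1}$, so $T^\star,C^\star\gtrsim1$ by (2).

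**Communication.** Each call takes one round. The expected number of rounds is at most

$$\sum_{\lambda\le\lambda_*}(\lambda+1)+\sum_{\lambda>\lambda_*}(\lambda+1)e^{-4\lambda}\lesssim\Lambda .\qquad∎$$

### B.3 Proof of Theorem 4

Cutting the run at time $T$ can only reduce its regret. A wrong output contributes at most $\delta PT=1$. The bound (8) already counts the spare pulls. In view of Appendix B.2, it remains to bound the regret of spare pulls in accurate stages $\lambda\le\lambda_*$.

In such a stage, the spare pulls of agent $n$ are free once $B_n=\{k_n^\star\}$, and in particular during the check. In an earlier phase $r$, Lemma 2(a) shows that each costs at most $\min(1,2c_rh_n)$, and that $c_rh_n\ge\Delta'_{k_n^\star,n}/2$.

Let $\beta=15360\lambda$. Summing over these phases, the spare pulls of agent $n$ cost at most

$$\sum_r\Big(\frac{K\beta p_n}{c_r^2}\cdot2c_rh_n+Kp_n\Big)\le\frac{8K\beta\,p_nh_n^2}{\Delta'_{k_n^\star,n}}+\lambda Kp_n .$$

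By (4) and (2),

$$\sum_n\frac{p_nh_n^2}{\Delta'_{k_n^\star,n}}\le\sum_k\sum_n\frac{p_nh_n^2}{\Delta'_{k,n}}\le2\gamma^2C^\star .$$

Summing over $\lambda\le\lambda_*$ gives $O(\gamma^2K\Lambda C^\star+KP\Lambda)$. We conclude using $\log(1/\delta)\le\log T+\Lambda$ and $D\le KP$. ∎

### B.4 Proof of Theorem 5(i)

Lemmas 1 and 2 only use $s(p)\le h$ and $1/P\le h\le1$. These hold for every arm when $p=h=\mathbf 1$. In Appendix B.2, we therefore only need a substitute for (7). It is given by the next lemma, whose last step is a weak form of Kantorovich's inequality.

**Lemma 3.** *Let $v\le2u$, $a=a(u)$ and $y_n=v_n/u_n$. Then*

$$\sum_nv_na_n\le4\sqrt{\max y/\min y}\ \ \mathcal C(v).$$

*Proof.* Discard the agents on whom nobody puts weight, for which $a_n=0$. The allocation $t=4a(v)$ is feasible for $u$. The constraints are linear in the reciprocals of the allocation, so we may differentiate the objective along the segment from $(1/a_n)_n$ to $(1/t_n)_n$. Optimality of $a$ gives $\sum_nu_na_n^2/t_n\le\sum_nu_na_n$. By Cauchy–Schwarz,

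$$\Big(\sum_n\sqrt{u_nv_n}\,a_n\Big)^2\le\Big(\sum_nv_nt_n\Big)\sum_n\frac{u_na_n^2}{t_n}\le4\,\mathcal C(v)\sum_nu_na_n .$$

Let $\langle\cdot\rangle$ denote the average with weights proportional to $u_na_n$. Then

$$\frac{\sum_nv_na_n}{4\,\mathcal C(v)}\le\frac{\langle y\rangle}{\langle\sqrt y\rangle^2}\le\frac{\sqrt{\max y}}{\langle\sqrt y\rangle}\le\sqrt{\frac{\max y}{\min y}}.\qquad∎$$

Apply the lemma with $v=\Delta'_k$ in an accurate stage. If no proxy is frozen, then $u$ is constant and $\max y/\min y\le\rho^2$. Otherwise $c_r\le4\Delta'_{\max}$, so every proxy is at most $4\Delta'_{\max}$. Since $y\le2$, we then have $\max y/\min y\le8\rho^2$.

In both cases, $\sum_n\Delta_{k,n}t_{k,n}\le12\rho\,\mathcal C(\Delta'_k)$. The rest of Appendix B.2 applies with $\widetilde C$ in place of $C^\star$ and $\rho$ in place of $\gamma^2$. ∎
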